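# SMOOTHING YOUDEN'S INDEX WHEN THE SMOOTHNESS IS UNKNOWN: ONE, TWO AND THREE DIAGNOSTIC TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hsieh and Turnbull showed that smoothing lowers $n$ times the mean square error of the empirical Youden index by an amount of order $h(\gamma)=n^{-1/(2\gamma-1)}$, if the bandwidth is matched to the Hölder smoothness $\gamma>2$ of the score distributions. We determine how much of this gain survives when $\gamma$ is unknown. The setting is a fixed number $k$ of tests, total squared error, samples of comparable size, quadratically separated optimal cutoffs, and a regularity condition on pairs of tests. Given $2<\gamma_0<\gamma_1$, call an estimator safe if it is nowhere worse than the empirical one on a Hölder ball of order $\gamma_0$. With $\rho=(\gamma_1-1)/(2\gamma_1-1)$, the largest gain that a safe estimator can guarantee on the ball of order $\gamma_1$ has exact order $\{h(\gamma_0)h(\gamma_1)\}^{1/2}(\log n)^{\rho}$ for one test, $h(\gamma_1)(\log\log n)^{2\rho}/\log n$ for two tests, and $h(\gamma_1)$ for three or more. In the last case one explicit estimator attains the optimal order simultaneously for all $\gamma\in[\gamma_0,\gamma_1]$.

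**Key words and phrases:** Adaptive estimation, bandwidth choice, capacity, diagnostic markers, second order efficiency, Stein phenomenon, Youden index.

## 1. Introduction

Suppose that $k$ diagnostic tests are given to $m$ healthy and $n$ diseased individuals. The score vectors $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ form two independent random samples in $\mathbb R^k$, and $m/n\to\lambda^2\in(0,\infty)$. Let $F_j,G_j$ be the distribution functions of the $j$th score in the two populations, and $F_{m,j},G_{n,j}$ their empirical versions. Youden's (1950) index of test $j$ and its empirical estimate are

$$\eta_j=\max_x\{F_j(x)-G_j(x)\},\qquad \hat\eta_j=\max_x\{F_{m,j}(x)-G_{n,j}(x)\}.$$

The first maximum is attained at the optimal cutoff $\theta_j$. Writing $P$ for the pair of populations, we measure an estimator $T$ of $\eta=(\eta_1,\dots,\eta_k)$ by its *gain*

$$\Gamma(T,P)=nE|\hat\eta-\eta|^2-nE|T-\eta|^2. \tag{1}$$

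Hsieh and Turnbull (1992) found that $\hat\eta$, although first order efficient, can be improved. If the distribution functions have Hölder smoothness $\gamma>2$, a kernel estimator with bandwidth of order

$$h(\gamma)=n^{-1/(2\gamma-1)}$$

has a gain of that same order. The exponent is small, and in their simulations the mean square error (MSE) fell by 17 to 33 percent. However, the bandwidth depends on $\gamma$, and an optimistic choice makes the estimator worse than $\hat\eta$. It is natural to ask whether the data can choose the amount of smoothing without this risk.

The answer depends on the number of tests. Fix $2<\gamma_0<\gamma_1$ and put

$$h_0=h(\gamma_0),\qquad h_1=h(\gamma_1),\qquad \rho=\frac{\gamma_1-1}{2\gamma_1-1}.$$

Let $\mathcal F(\gamma)$ be the Hölder ball defined by (A1)–(A3) in Section 2. Call $T$ *safe* if $\Gamma(T,P)\ge0$ throughout $\mathcal F(\gamma_0)$. We prove that the largest gain a safe estimator can guarantee on $\mathcal F(\gamma_1)$ has the following exact order.

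| Number of tests | Best safe gain | Example: $\gamma_0=3,\ \gamma_1=5$ |
|---|---|---|
| $k=1$ | $(h_0h_1)^{1/2}(\log n)^{\rho}$ | $n^{-7/45}(\log n)^{4/9}$ |
| $k=2$ | $h_1(\log\log n)^{2\rho}/\log n$ | $n^{-1/9}(\log\log n)^{8/9}/\log n$ |
| $k\ge3$ | $h_1$ | $n^{-1/9}$ |

Thus ignorance of $\gamma$ costs a power of $n$ for one test and almost a logarithm for two. For three or more it costs only a constant factor, even when the tests are independent.

Section 2 introduces a class of corrections to $\hat\eta$ and bounds their gain. Section 3.1 gives a fully adaptive estimator for $k\ge3$. Section 3.2 finds, for $k\le2$, the order of the best gain under any sufficiently small permitted loss. Proofs are in the Appendix.

Earlier work on the second order benefit of smoothing includes Azzalini (1981) and Reiss (1981) for distribution functions, and Lloyd and Yong (1999) for ROC curves. Golubev and Levit (1996) gave a second order minimax theory for distribution functions of known smoothness. Fluss, Faraggi and Reiser (2005) compared estimators of Youden's index by simulation. The bandwidth selectors of Altman and Léger (1995) and Bowman, Hall and Prvan (1998) are aimed at integrated error. Adaptive second order efficiency was obtained by Golubev and Härdle (2002) for partial linear models and by Dalalyan (2005) for a shift parameter. There the second order term is a cost to be minimized, and a scalar target is no obstacle. The logarithmic penalty of Lepski (1990) and Brown and Low (1996) concerns first order rates. We know of no earlier determination of the adaptive gain for Youden's index.

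Our methods come from the theory of a normal mean. We use the information inequality as in Hodges and Lehmann (1951) and Stein (1956), the shrinkage of James and Stein (1961), the risk identity of Stein (1981), and the multiple shrinkage of George (1986). Doing well at a point subject to a bound on the maximum risk was studied by Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983). The special role of dimensions one and two is familiar from Brown (1971), and the square root and reciprocal logarithm have analogues in the weakly bound states of Simon (1976). What is new is that these phenomena govern the choice of bandwidth, together with the exact orders and the adaptation over a continuum of smoothness classes.

## 2. The empirical estimate and its corrections

Fix $L\ge10$, let $I_j=[\theta_j-\frac12,\theta_j+\frac12]$, and let $\alpha$ be the largest integer below $\gamma$. The class $\mathcal F(\gamma)$ consists of all $P$ that satisfy the following for every $j$.

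**(A1)** $\eta_j-\{F_j(x)-G_j(x)\}\ge L^{-1}\min\{(x-\theta_j)^2,1\}$ for all $x$.

**(A2)** On $I_j$, the derivatives of $F_j$ and $G_j$ of orders $1,\dots,\alpha$ are bounded by $L$, and those of order $\alpha$ are Hölder continuous with exponent $\gamma-\alpha$ and constant $L$. The common value $f_j(\theta_j)=g_j(\theta_j)$ of the densities is at least $1/L$.

**(A3)** For $i\ne j$, in each population, scores $i$ and $j$ have a joint density bounded by $L$ on $I_i\times I_j$. Also $x\mapsto\Pr(\text{score }i\le\theta_i,\ \text{score }j\le x)$ has an $L$-Lipschitz derivative on $I_j$.

The classes shrink as $\gamma$ increases. Condition (A3) is void for $k=1$. It allows correlated tests but excludes duplicates.

Throughout, $c$ and $C$ denote positive constants depending only on $k,L,\lambda,\gamma_0,\gamma_1$, and $\asymp$ means equality up to such constants. All statements are for sufficiently large $n$ and are uniform in $P$. Estimators may be randomized. Put $w=n^{-1/3}\log^2n$. Since $\gamma_0>2$, we can fix $\kappa>0$ with

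$$h_1+w/h_0+(nh_0)^{-1/2}=o(n^{-\kappa}). \tag{2}$$

Let $\eta^\circ_j=F_{m,j}(\theta_j)-G_{n,j}(\theta_j)$ be the estimate that uses the true cutoff, and let $Z=\sqrt n(\eta^\circ-\eta)$. The first lemma is a uniform version, up to a logarithm, of Remark 2 of Hsieh and Turnbull (1992).

**Lemma 2.1** On $\mathcal F(\gamma_0)$, $\ \big|\,nE|\hat\eta-\eta|^2-E|Z|^2\big|\le Cw$.

At a given cutoff, an empirical and a smoothed distribution function differ by a local contrast, which measures the apparent jump of the density there. Smoothing subtracts this contrast. We shall subtract a nonlinear function of such contrasts instead.

Split each sample into halves, as evenly as possible. From the first halves compute two quantities for each test. The first, $t_j$, is the smallest observed value that maximizes the difference of the empirical distribution functions. The second, $\hat f_j$, is $w^{-1}$ times the fraction of healthy scores within $w/2$ of $t_j$, truncated to $[1/L,L]$. We call $(t_j,\hat f_j)_{j\le k}$ the *pilot*. It is *accurate* if $|t_j-\theta_j|\le w/2$ and $|\hat f_j-f_j(\theta_j)|\le2Lw$ for all $j$.

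Let the second halves have sizes $m'',n''$ and empirical distribution functions $F_j'',G_j''$. Write $Z=Z'+Z''$ for the centered contributions of the two halves, and $E''$ for expectation given the first halves.

Let $\psi$ be a multiple of a Legendre polynomial of odd degree exceeding $\gamma_1$ on $[-1,1]$, and zero elsewhere. Normalize it so that $\int\psi^2=1$ and $\nu=\int_{-1}^0\psi>0$. For $h\in[h_0,h_1]$ define $V_h\in\mathbb R^k$ by

$$V_{h,j}=\frac1{\sigma_j}\sqrt{\frac nh}\int\psi\Big(\frac{x-t_j}h\Big)\,d(F''_j-G''_j)(x),\qquad \sigma_j^2=\Big(\frac n{m''}+\frac n{n''}\Big)\hat f_j .$$

Put $\mu_h=E''V_h$ and $d_j=(1+n/m)\nu\hat f_j/\sigma_j$. Note that $d_j\asymp1$.

**Lemma 2.2** Let $P\in\mathcal F(\gamma)$ with $\gamma_0\le\gamma\le\gamma_1$. Given an accurate pilot,

$$|\mu_h|\le C\{h/h(\gamma)\}^{\gamma-1/2},\qquad \operatorname{Var}''(V_h)=I+o(n^{-\kappa}),$$

$$\operatorname{Cov}''(Z'',V_h)=\sqrt h\,\{\operatorname{diag}(d_j)+o(n^{-\kappa})\}.$$

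Now take a finite set $\mathcal H\subset[h_0,h_1]$, write $V=(V_h)_{h\in\mathcal H}$, and let $v:(\mathbb R^k)^{\mathcal H}\to\mathbb R^k$ be smooth with $|v|\le n$. Define an estimator $T^v$ and a weighted divergence by

$$T^v_j=\hat\eta_j-\frac{v_j(V)}{d_j\sqrt n},\qquad \operatorname{Div}v=\sum_{h\in\mathcal H}\sum_{j=1}^k\sqrt h\,\frac{\partial v_j}{\partial x_{h,j}}. \tag{3}$$

Let $\nabla_h$ denote the derivative in $x_h$, and $\|y\|=\max_h|y_h|$. We require the following.

**(B)** There are functions $N_h$ such that, for all $x$ and all $\|y\|\le1$,

$$|\nabla_hv(x)|\le N_h(x),\quad |\nabla_hv(x+y)-\nabla_hv(x)|\le N_h(x)\|y\|,\quad N_h(x+y)\le CN_h(x).$$

**Lemma 2.3** There is a constant $C_0$, not depending on $v$, with the following property. Let $P\in\mathcal F(\gamma_0)$, let (B) hold, and let $|b|\le1$. If

$$E''\Big\{2\operatorname{Div}v-C_0|v|^2-n^{-\kappa}\sum_h\sqrt h\,N_h\Big\}(V)\ \ge\ b \tag{4}$$

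for every accurate pilot, then $\Gamma(T^v,P)\ge b-Cw$.

Our benchmark is the gain when the smoothness is known. Its order is that found by Hsieh and Turnbull (1992). We include a proof because we need it uniformly over the class.

**Theorem 2.1** For every fixed $k\ge1$ and $\gamma_0>2$,

$$\sup_T\ \inf_{P\in\mathcal F(\gamma_0)}\Gamma(T,P)\asymp h(\gamma_0).$$

## 3. Smoothed estimators when $\gamma$ is unknown

### 3.1 Three or more tests

Let $\mathcal H=\{h_0,2h_0,4h_0,\dots\}\cap[h_0,h_1]$, and write $s(x)=1+|x|^2$ for $x\in\mathbb R^k$. Define

$$u_h=h^{1/8}s(x_h)^{-1/4},\qquad \pi_h=\frac{u_h}{\sum_{h'}u_{h'}},\qquad v(x)=\frac1{2C_0}\sum_h\pi_h\frac{\sqrt h\,x_h}{s(x_h)}. \tag{5}$$

This is a weighted average of corrections of James–Stein type, one for each bandwidth. The exponents are chosen so that the weights of the less useful bandwidths are bounded by two geometric series. As a result, nothing is paid for the number of bandwidths.

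**Theorem 3.1** Let $k\ge3$ be fixed and $2<\gamma_0<\gamma_1$. For all large $n$, the estimator given by (3) and (5) satisfies

$$\inf_{P\in\mathcal F(\gamma)}\Gamma(T^v,P)\ \ge\ c\,h(\gamma)\qquad\text{for every }\gamma\in[\gamma_0,\gamma_1].$$

In particular it is safe. By Theorem 2.1, its gain on each class has the order attainable when $\gamma$ is known.

### 3.2 One or two tests

For a permitted loss $\ell\ge0$, define

$$\Gamma^*(\ell)=\sup\Big\{\inf_{P\in\mathcal F(\gamma_1)}\Gamma(T,P)\ :\ \inf_{P\in\mathcal F(\gamma_0)}\Gamma(T,P)\ge-\ell\Big\},$$

where the supremum is over all estimators meeting the constraint.

**Theorem 3.2** Let $2<\gamma_0<\gamma_1$. There is $\varepsilon_0>0$ such that, for all large $n$ and all $\ell\ge0$ with $\varepsilon=(\ell+h_0)/h_1\le\varepsilon_0$,

$$\Gamma^*(\ell)\asymp
\begin{cases}
h_1\,\varepsilon^{1/2}\{\log(1/\varepsilon)\}^{\rho}, & k=1,\\[6pt]
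h_1\,\dfrac{\{\log\log(1/\varepsilon)\}^{2\rho}}{\log(1/\varepsilon)}, & k=2.
\end{cases} \tag{6}$$

Taking $\ell=0$ gives the first two rows of the table in Section 1. The third row follows from Theorems 2.1 and 3.1.

**Remark 1** The factors multiplying $h_1$ in (6) tend to zero with $\varepsilon$. Hence, for $k\le2$, any estimator that gains a fixed multiple of $h_1$ throughout $\mathcal F(\gamma_1)$ loses a fixed multiple of $h_1$ somewhere in $\mathcal F(\gamma_0)$. This covers cross-validation, plug-in rules and every other bandwidth selector. The proof uses only independent tests whose densities cross once.

**Remark 2** Theorem 3.1 concerns the total MSE. It cannot hold for each coordinate separately, since independent additional tests act only as randomization, and the case $k=1$ of Theorem 3.2 then applies.

**Remark 3** The gain (1) is concave in $T$. Averaging over all splits of the samples therefore preserves our guarantees. For $k\le2$, averaging also attains the best safe order for finitely many values of $\gamma_1$ at once. We have not determined the order for a continuum of values when $k\le2$, nor the best constants for any $k$.

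## Appendix

### Proof of Lemma 2.1

Fix $j$, suppress it from the notation, and put $d(x)=\min(|x-\theta|,1)$. With probability at least $1-Cn^{-10}$, for all $x$,

$$|(F_m-F)(x)-(F_m-F)(\theta)|\le C\Big\{\Big(\frac{d(x)\log n}n\Big)^{1/2}+\frac{\log n}n\Big\}, \tag{7}$$

and likewise for $G_n$. On $I_j$ this follows from Bernstein's inequality on a grid of mesh $1/n$, with monotonicity between grid points. Elsewhere it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

On this event, (A1) places every maximizer of $F_m-G_n$ within $C(\log n/n)^{1/3}\le w/2$ of $\theta$. It also gives $0\le\hat\eta_j-\eta_j^\circ\le C(\log n/n)^{2/3}$. Thus $R=\sqrt n(\hat\eta-\eta^\circ)$ satisfies $|R|^2\le w$ when these events hold for all $j$, and $E|R|^2\le Cw$.

Let $W=\{x\in\mathbb R^k:|x_j-\theta_j|\le w\text{ for some }j\}$, which has probability at most $Cw$ in each population. Let the $\sigma$-field $\mathcal W$ record which individuals lie in $W$, together with their scores. The summands of $E(Z\mid\mathcal W)$ are independent and centered. Each is $O(n^{-1/2})$ if its individual lies in $W$, and $O(wn^{-1/2})$ otherwise. Hence

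$$E|E(Z\mid\mathcal W)|^2\le Cw. \tag{8}$$

Except with probability $Cn^{-10}$, $R$ equals a $\mathcal W$-measurable vector of length at most $\sqrt w$, obtained by maximizing over the windows only and truncating. Since $|Z|,|R|\le C\sqrt n$, (8) gives $|E(Z\cdot R)|\le Cw$. Expanding $E|Z+R|^2$ proves the lemma. ∎

The same argument applies to the first halves. By (7), except with probability $Cn^{-10}$, the pilot is accurate and equals a random element measurable with respect to their $\sigma$-field $\mathcal W'$. Moreover (8) holds for $Z'$ and $\mathcal W'$.

### Proof of Lemma 2.2

Put $\psi_j(x)=\psi((x-t_j)/h)$, whose support lies in $I_j$. The function $\psi$ is orthogonal to polynomials of degree at most $\gamma_1$. Taylor's formula therefore gives $\int\psi_jf_j=O(h^\gamma)$, and likewise for $g_j$. This proves the bound on $\mu_h$, because $\sqrt n\,h^{\gamma-1/2}=\{h/h(\gamma)\}^{\gamma-1/2}$.

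As $f_j$ is Lipschitz and $|t_j-\theta_j|\le w\le h$,

$$\int\psi_j^2f_j=hf_j(\theta_j)+O(h^2),\qquad \int_{-\infty}^{\theta_j}\psi_jf_j=h\nu f_j(\theta_j)+O(h^2+w).$$

For $i\ne j$, condition (A3) and $\int\psi=0$ give

$$E\,\psi_i(X_{1i})\psi_j(X_{1j})=O(h^2),\qquad E\,1\{X_{1i}\le\theta_i\}\psi_j(X_{1j})=O(h^2).$$

The same relations hold in the diseased population. Summing over individuals gives the two stated matrices with errors $O(h+w/h)$, which is $o(n^{-\kappa})$ by (2). ∎

### Proof of Lemma 2.3

Let $U_j=v_j(V)/d_j$. Then

$$\Gamma(T^v,P)=2E(Z''\cdot U)+2E\{(Z'+R)\cdot U\}-E|U|^2 .$$

All these vectors are $O(n)$, so events of probability $Cn^{-10}$ contribute $o(w)$. The vector $E''U$ is a function of the pilot. By the statement following the proof of Lemma 2.1,

$$|E(Z'\cdot U)|\le C(wE|U|^2)^{1/2}+o(w).$$

By Cauchy–Schwarz the same bound holds for $E(R\cdot U)$. Therefore

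$$\Gamma(T^v,P)\ge2E(Z''\cdot U)-2E|U|^2-Cw. \tag{9}$$

Choose $C_0$ so that always $C_0\ge2/d_j^2$.

Condition on an accurate pilot. Write $Z''=\sum_iz_i$ and $V=\sum_iy_i$ as sums over the individuals in the second halves. The pairs $(z_i,y_i)$ are independent, $E''z_i=0$, and $|z_i|\le Cn^{-1/2}$. Also $|y_{i,h}|\le C(nh)^{-1/2}$, and $y_{i,h}\ne0$ with probability at most $Ch$. Thus

$$\sum_iE''|z_i||y_{i,h}|\le C\sqrt h,\qquad \|y_i\|\le C(nh_0)^{-1/2}.$$

With $V^{(i)}=V-y_i$, independence gives

$$E''z_{ij}v_j(V)=\sum_hE''\Big\{z_{ij}\,y_{i,h}\cdot\int_0^1\nabla_hv_j(V^{(i)}+uy_i)\,du\Big\}.$$

Replace the integral by $\nabla_hv_j(V^{(i)})$, factor the expectation, and then replace $E''\nabla_hv_j(V^{(i)})$ by $E''\nabla_hv_j(V)$. By (B), the total error after summing over $i$ is at most $C(nh_0)^{-1/2}\sum_h\sqrt h\,E''N_h(V)$. What remains is

$$\sum_h\operatorname{Cov}''(Z_j'',V_h)\cdot E''\nabla_hv_j(V).$$

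Lemma 2.2 and (2) now yield

$$E''(Z''\cdot U)=E''\operatorname{Div}v(V)+o(n^{-\kappa})\sum_h\sqrt h\,E''N_h(V).$$

Substitution in (9) completes the proof. ∎

The impossibility results use a parametric subfamily. Its first parameter moves the populations in almost the least favorable direction. Its second parameter alters that movement near the cutoff.

**Lemma A1** There are constants $c_0,C_1>0$ with the following property. For each $h\in[h_0,h_1]$ there is a family $P_{a,b}\in\mathcal F(\gamma_0)$, indexed by $a,b\in[-c_0h_0^{-1/2},c_0h_0^{-1/2}]^k$, in which all cutoffs are zero and

(i) $P_{a,-a}\in\mathcal F(\gamma_1)$ whenever $|a|\le c_0\sqrt n\,h^{\gamma_1-1}$.

For an estimator $T$ with finite MSE, put $\Delta=\sqrt n(T-\eta^\circ)$, $\beta(a,b)=E_{a,b}\Delta$ and $M(a,b)=E_{a,b}|\Delta|^2$. Then

(ii) $\Gamma(T,P_{a,b})\le Ch_0-\frac12M(a,b)-2\operatorname{div}_a\beta(a,b)$;

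(iii) $\beta$ is a polynomial, and in multi-index notation $\beta(a,b)=\sum_r\beta_r(a)b^r$ with $|\beta_r(a)|^2\le M(a,0)(C_1h)^{|r|}/r!$.

*Proof.* Let $f(x)=\frac12-\frac x4$ and $g(x)=\frac12+\frac x4$ on $[-1,1]$. Let $\omega$ be smooth with values in $[0,1]$, equal to 0 for $|x|\le\frac12$ and to 1 for $|x|\ge1$. Put

$$e^F_h(x)=\omega(x/h)\,(1\{x\le0\}-p^F_h),\qquad e^G_h(x)=-\omega(x/h)\,(1\{x\le0\}-p^G_h).$$

The constants $p^F_h=\frac58+O(h)$ and $p^G_h=\frac38+O(h)$ are chosen so that $\int e^F_hf=\int e^G_hg=0$. Under $P_{a,b}$ the tests are independent, and test $j$ has densities

$$f\Big[1+\frac{\sqrt n}m\{a_je^F_{h_0}+b_j(e^F_{h_0}-e^F_h)\}\Big],\qquad g\Big[1+\frac1{\sqrt n}\{a_je^G_{h_0}+b_j(e^G_{h_0}-e^G_h)\}\Big].$$

The perturbations vanish for $|x|\le h_0/2$ and are $O(h_0^{\gamma_0-1})=o(h_0)$ everywhere. So on $[-1,1]$ the density difference has the sign of $-x$ and absolute value at least $|x|/4$. This gives (A1) with $\theta_j=0$.

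On $[-\frac12,\frac12]$, the Hölder norms of order $\gamma-1$ of $fe^F_h$ and $ge^G_h$ are $O(h^{1-\gamma})$. Also $h_0^{-1/2}=\sqrt n\,h_0^{\gamma_0-1}$. Hence (A2) and (A3) hold for $\gamma_0$ if $c_0$ is small. When $b=-a$ only the terms $a_je_h$ remain, and (i) follows.

Let $S$ be the score vector for $a$. Outside $[-h_0,h_0]$, each summand of $S_j$ differs from the corresponding summand of $Z_j$ by $O(h_0n^{-1/2})$. Inside, the difference is $O(n^{-1/2})$. Both summands are centered, so $E|Z-S|^2\le Ch_0$. Since the cutoffs are fixed, $\Delta$ is a statistic and $E(S\cdot\Delta)=\operatorname{div}_a\beta$. Consequently

$$nE|T-\eta|^2=E|Z+\Delta|^2\ge E|Z|^2+\tfrac12M+2\operatorname{div}_a\beta-Ch_0 .$$

Lemma 2.1 now gives (ii).

The likelihood is a polynomial in $(a,b)$. Relative to $P_{a,0}$ it has the form $\prod_j\prod_i(1+b_j\xi_{ij})$, where the $\xi_{ij}$ are independent and centered under $P_{a,0}$. We have $\sum_iE\xi_{ij}^2\le C_1h$, because $e_{h_0}-e_h$ is bounded and is $O(h)$ outside $[-h,h]$. The coefficient of $b^r$ is a product of elementary symmetric polynomials in the $\xi_{ij}$. By orthogonality its second moment is at most $(C_1h)^{|r|}/r!$, and Cauchy–Schwarz gives (iii). ∎

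### Proof of Theorem 2.1

Take $\mathcal H=\{h_0\}$ and $v(x)=\tau\sqrt{h_0}\,x/s(x)^{1/2}$, with $\tau$ a small constant. Then (B) holds with $N_{h_0}=C\sqrt{h_0}$, and

$$\operatorname{Div}v\ge\tau h_0s^{-3/2},\qquad |v|^2\le\tau^2h_0.$$

By Lemma 2.2 and Jensen's inequality, $E''s(V)^{-3/2}\ge c$. For small $\tau$, Lemma 2.3 shows that the resulting estimator, which we call $T^0$, has gain at least $ch_0$ on $\mathcal F(\gamma_0)$.

Conversely, let $T$ have finite MSE. Put $b=0$ in Lemma A1(ii), multiply by $\chi^2$, where $\chi(a)=(1-|a|\sqrt{h_0}/c_0)_+$, and integrate by parts. Since $M\ge|\beta|^2$,

$$\inf_P\Gamma(T,P)\int\chi^2\le Ch_0\int\chi^2+\int\big(4\chi\,\beta\cdot\nabla\chi-\tfrac12|\beta|^2\chi^2\big)\le Ch_0\int\chi^2+8\int|\nabla\chi|^2 .$$

The right side is at most $Ch_0\int\chi^2$. ∎

### Proof of Theorem 3.1

Put $\tau=1/(2C_0)$ and

$$b_h=\frac{\sqrt h\,x_h}{s(x_h)},\qquad q_h=\frac h{s(x_h)},\qquad \bar b=\sum_h\pi_hb_h,\qquad Q=\sum_h\pi_hq_h .$$

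Then $v=\tau\bar b$, $|b_h|^2\le q_h$ and $|\bar b|^2\le Q$. Differentiation gives

$$\nabla_hv=\tau\pi_h\{\nabla_hb_h+(b_h-\bar b)\otimes\nabla_h\log u_h\}. \tag{10}$$

Here $\sqrt h\,\nabla_h\log u_h=-b_h/2$ and $\sqrt h\operatorname{tr}\nabla_hb_h\ge(k-2)q_h$. Since $k\ge3$,

$$\operatorname{Div}v\ge\tau\Big\{(k-2)Q-\tfrac12\sum_h\pi_h|b_h|^2+\tfrac12|\bar b|^2\Big\}\ge\frac{\tau Q}2 .$$

Under a shift $y$ with $\|y\|\le1$, the logarithms of $s(x_h)$, $\pi_h$, $q_h$ and $Q$ change by $O(\|y\|)$. The quantities $b_h$, $\bar b$, $\nabla_hb_h$ and $\nabla_h\log u_h$ are bounded by constant multiples of

$$\sqrt{q_h},\qquad \sqrt Q,\qquad q_h/\sqrt h,\qquad \sqrt{q_h/h}$$

respectively, and they change by $O(\|y\|)$ times these bounds. By (10), condition (B) holds with

$$N_h=Ch^{-1/2}\pi_h\big(q_h+\sqrt{q_hQ}\big),\qquad\text{so that}\qquad \sum_h\sqrt h\,N_h\le CQ .$$

The integrand in (4) is therefore at least $(\tau-C_0\tau^2-Cn^{-\kappa})Q\ge\tau Q/4$.

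It remains to bound $Q$ from below. Let $P\in\mathcal F(\gamma)$, and choose $h_*\in\mathcal H$ with $h(\gamma)/2<h_*\le h(\gamma)$. By Lemma 2.2 and Markov's inequality, $s(V_{h_*})\le C$ with conditional probability at least $\frac12$. On that event $q_{h_*}\ge ch_*$ and $u_{h_*}\ge ch_*^{1/8}$.

Consider the bandwidths with $q_h<q_{h_*}$. For those below $h_*$ we have $u_h\le h^{1/8}$. For those above $h_*$ we have

$$u_h=h^{-1/8}q_h^{1/4}\le h^{-1/8}h_*^{1/4}.$$

Summing the two geometric series, their total weight is at most $Ch_*^{1/8}\le Cu_{h_*}$. The bandwidths with $q_h\ge q_{h_*}$, which include $h_*$, therefore carry $\pi$-mass at least $c$. Hence $Q\ge ch_*$ on the event.

Since $Q\ge0$ always, $E''Q\ge ch(\gamma)$, with $c$ free of $\gamma$. Lemma 2.3 and $w=o(h_0)$ finish the proof. ∎

### Proof of Theorem 3.2

Put $\ell_*=\ell+h_0=\varepsilon h_1$. Let $\Lambda=\log(1/\varepsilon)$ if $k=1$, and $\Lambda=\log\log(1/\varepsilon)$ if $k=2$. We choose $\varepsilon_0$ after the other constants.

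**(a) No estimator exceeds the order (6).**

Suppose that $\Gamma(T,\cdot)\ge-\ell$ on $\mathcal F(\gamma_0)$ and $\Gamma(T,\cdot)\ge\Gamma_1>0$ on $\mathcal F(\gamma_1)$. Set

$$D=\lceil\Lambda\rceil,\qquad h=h_1D^{-1/(2\gamma_1-1)},$$

$$A=c_0(Dh)^{-1/2},\qquad A_1=c_0\ell_*^{-1/2},\qquad A_2=c_1(D/h)^{1/2},$$

where $c_1^2C_1ek=e^{-4}$. Then $A=c_0\sqrt n\,h^{\gamma_1-1}$ and $A_1/A\ge\varepsilon^{-1/2}$. For small $\varepsilon_0$ we also have $h\ge h_0$ and $A\le A_2\le A_1\le c_0h_0^{-1/2}$.

Apply Lemma A1 with this $h$, and let $q=C_2\ell_*-2\operatorname{div}_a\beta$. For large $C_2$, part (ii) gives $q\ge\Gamma+\ell+M/2$. Thus

$$q\ge\tfrac12M\ge\tfrac12|\beta|^2\ \text{ throughout the family},\qquad q(a,-a)\ge\Gamma_1\ \text{ for }|a|\le A. \tag{11}$$

*A bound for fixed $b$.* Let $\chi(a)$ equal 1 for $|a|\le A$ and 0 for $|a|\ge A_1$. In between, let it be linear in $|a|$ if $k=1$, and linear in $\log|a|$ if $k=2$. Integration by parts gives

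$$\int q\chi^2=C_2\ell_*\int\chi^2+4\int\chi\,\beta\cdot\nabla\chi\le C_2\ell_*\int\chi^2+\tfrac14\int|\beta|^2\chi^2+16\int|\nabla\chi|^2 .$$

By (11), the middle term on the right is at most $\frac12\int q\chi^2$. Evaluating the other two terms gives, for each $b$,

$$\int_{|a|\le A}q(a,b)\,da\le C\,\mathcal C,\qquad \mathcal C=\begin{cases}\ell_*^{1/2},&k=1,\\ 1/\log(1/\varepsilon),&k=2.\end{cases} \tag{12}$$

*Passage to the diagonal $b=-a$.* Fix a smooth nonzero function $\zeta$ with values in $[0,1]$, supported in the unit ball. For each multi-index $p$ put $\zeta_p(a)=\zeta(a/A)(a/A)^p$ and

$$Q_p(b)=\int\zeta_p(a)\,q(a,b)\,da=\sum_rQ_{pr}b^r .$$

Expanding $q(a,b)$ in powers of $b$ and using (11), we obtain

$$c\,\Gamma_1A^k\le\int\zeta(a/A)\,q(a,-a)\,da=\sum_p(-A)^{|p|}Q_{pp}. \tag{13}$$

Since $q\ge0$ and $|\zeta_p|\le1$, (12) gives $|Q_p|\le C\mathcal C$ on $[-A_2,A_2]^k$.

For $r\ne0$ we have $Q_{pr}=2\int\nabla\zeta_p\cdot\beta_r$, where $|\nabla\zeta_p|\le C(1+|p|)/A$. Lemma A1(iii), Cauchy–Schwarz, (11) and (12) therefore yield

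$$|Q_{pr}|\le C(1+|p|)\,A^{k/2-1}\mathcal C^{1/2}\,\{(C_1h)^{|r|}/r!\}^{1/2}.$$

The quantity $A^{k/2-1}\mathcal C^{-1/2}$ is at most $C(D/\varepsilon)^{1/4}$ for $k=1$, and equals $\{\log(1/\varepsilon)\}^{1/2}$ for $k=2$. In both cases it is at most $Ce^D$. Using $r!\ge\{|r|/(ek)\}^{|r|}$ and the choice of $c_1$, we get

$$|Q_{pr}|A_2^{|r|}\le C\mathcal C\,(1+|p|)\,e^{D-2|r|}\qquad\text{for }|r|>D. \tag{14}$$

As $A\le A_2$, the terms of (13) with $|p|>D$ total at most $C\mathcal C$.

For $|p|\le D$, (14) shows that the part of $Q_p$ of degree at most $D$ is still bounded by $C\mathcal C$ on $[-A_2,A_2]^k$. We now use a consequence of V. A. Markov's coefficient inequality (see Rivlin 1990): if a polynomial of degree at most $D$ is bounded by 1 on $[-1,1]$, then its coefficient of $x^i$ is at most $D^i/i!$ in absolute value. Applying this in each variable gives

$$|Q_{pp}|\le C\mathcal C\,(D/A_2)^{|p|}/p! .$$

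These terms of (13) thus total at most $C\mathcal C\exp(kAD/A_2)$, and $AD/A_2=c_0/c_1$ is a constant. We conclude that

$$\Gamma_1\le C\mathcal CA^{-k}\le C\mathcal C\,(Dh)^{k/2}=C\mathcal C\,h_1^{k/2}D^{k\rho},$$

which is the order in (6).

**(b) The order (6) is attained.**

We use a single bandwidth. With $c_2=\min(\kappa/4,1/10)$ and a small constant $c_3\le1$, put

$$\Omega^2=c_2\Lambda,\qquad B=e^{\Omega^2},\qquad h=c_3h_1\Omega^{-2/(2\gamma_1-1)},\qquad \delta=\ell_*/h .$$

Let $t=\delta^{1/2}$ if $k=1$, and $t=1/\log(e+1/\delta)$ if $k=2$. For small $\varepsilon_0$ we have $\Omega\ge1$, $\varepsilon\le\delta\le\varepsilon^{1/2}$ and $h_0\le h\le h_1$, and $tB^2$ is as small as we wish. Since $1/\varepsilon\le n$, we have $B\le n^{\kappa/4}$ and

$$n^{-\kappa}(t^{2-k}+tB)=o(t^k). \tag{15}$$

*A field with small loss.* We first construct $v_0:\mathbb R^k\to\mathbb R^k$, with first and second derivatives bounded by $Ct^{2-k}/s$, such that

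$$\operatorname{div}v_0\ge c\,\big(t/s^2+t^k/s+|v_0|^2\big)-C\delta. \tag{16}$$

For $k=1$ take $v_0=t\arctan x$, for which these properties are immediate.

For $k=2$ take $v_0=x/(sJ)$, where $J=\log\{e+1/(\delta s)\}\in[1,1/t]$. Then

$$\operatorname{div}v_0=\frac2{s^2J}+\frac{2|x|^2}{s^2J^2(1+e\delta s)}\ \ge\ \frac t{s^2}+\frac1{sJ^2}-e\delta .$$

The term $1/(sJ^2)$ dominates both $t^2/s$ and $|v_0|^2$, which gives (16). The derivative bounds follow from $|\nabla J|\le Cs^{-1/2}$ and $|\nabla^2J|\le C/s$.

*Concentrating the gain.* Let $K_0\ge0$ be a radial Schwartz function with integral 1, with $K_0(0)>0$, and with Fourier transform supported in the unit ball. A normalized square of the inverse transform of a radial bump function will do. Put $K(x)=\Omega^kK_0(\Omega x)$.

Let $\tilde K$ have Fourier transform $\hat K(\xi)e^{|\xi|^2/2}$. This is a deconvolution kernel in the sense of Stefanski and Carroll (1990). It is radial, has integral 1, and satisfies $\tilde K*\phi=K$, where $\phi$ is the standard normal density on $\mathbb R^k$. Each fixed Schwartz seminorm of $\tilde K$ is at most $C\Omega^Ce^{\Omega^2/2}\le CB$.

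Define

$$v_1(x)=x\int_0^1(\tilde K-\phi)(ux)\,u^{k-1}du=-x\int_1^\infty(\tilde K-\phi)(ux)\,u^{k-1}du .$$

The second form holds for $x\neq0$ because $\tilde K-\phi$ is radial with integral zero. Then $\operatorname{div}v_1=\tilde K-\phi$. Using the first form for $|x|\le1$ and the second for $|x|>1$, we see that $v_1$ and its first two derivatives are bounded by $CB/s^2$.

Take $v=c_5\sqrt h\,(v_0+c_4tv_1)$. Condition (B) holds with $N_h=C\sqrt h\,(t^{2-k}+tB)/s$. The negative terms in the integrand of (4) are absorbed by the right side of (16) as follows.

- For small $c_4$, the term $c_4t\phi$ is absorbed by $t/s^2$.
- For small $c_5$, the contribution of $v_0$ to $C_0|v|^2$ is absorbed by $|v_0|^2$.
- As $tB^2$ is small, the contribution of $v_1$ to $C_0|v|^2$ is absorbed by $t/s^2$.
- By (15), the term in $N_h$ is absorbed by $t^k/s$.

The integrand is therefore at least

$$h\,\{2c_4c_5\,t\tilde K+c\,t^k/s-C\delta\}. \tag{17}$$

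*Taking expectations.* Given an accurate pilot, $V_h-\mu_h$ is a sum of independent centered vectors bounded by $C(nh_0)^{-1/2}$, with covariance $I+o(n^{-\kappa})$. Replace the summands one at a time by Gaussian vectors with the same covariances, as in Lindeberg's method. Then move the covariance linearly to $I$.

The errors involve second and third derivatives of $\tilde K$ at points $\mu_h+\xi$, where $\xi$ has bounded second moment. These derivatives are at most $CB/s(\mu_h+\xi)\le CB\,s(\xi)/s(\mu_h)$. Hence, by (2),

$$|E''\tilde K(V_h)-K(\mu_h)|\le Cn^{-\kappa}B/s(\mu_h).$$

Jensen's inequality gives $E''\{1/s(V_h)\}\ge c/s(\mu_h)$. By (15), the second term in (17) absorbs the approximation error. The left side of (4) is thus at least

$$c\,h\,t\,K(\mu_h)-C\ell_*.$$

Since $K\ge0$, Lemma 2.3 gives $\Gamma(T^v,P)\ge-C\ell_*$ on $\mathcal F(\gamma_0)$.

On $\mathcal F(\gamma_1)$, Lemma 2.2 gives $\Omega|\mu_h|\le Cc_3^{\gamma_1-1/2}$, so $K(\mu_h)\ge c\Omega^k$ if $c_3$ is small. Also $\ell_*/(ht)=\delta/t$ tends to zero with $\varepsilon$. Therefore

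$$\Gamma(T^v,P)\ge c\,h\,t\,\Omega^k\qquad\text{on }\mathcal F(\gamma_1).$$

Substituting for $h$, $t$ and $\Omega$ shows that this has the order in (6).

Finally, let $T=(1-u)T^0+uT^v$, with $T^0$ from the proof of Theorem 2.1 and $u>0$ a small constant. By concavity of the gain, on $\mathcal F(\gamma_0)$ we have

$$\Gamma(T,P)\ge(1-u)\,c\,h_0-uC(\ell+h_0)\ge-\ell,$$

while on $\mathcal F(\gamma_1)$ we have $\Gamma(T,P)\ge u\,c\,h\,t\,\Omega^k$. ∎
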